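# The Value of the Surveillance Game between a Differential Drive Robot and an Omnidirectional Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping a moving agent within sensor range is a basic duty of a mobile robot. We consider the zero-sum differential game in which a Differential Drive Robot (DDR) of radius $b$ delays the escape of an Omnidirectional Agent (OA) from a detection disc of radius $r_d>b$. Saavedra and Ruiz derived candidate strategies for a faster OA from necessary conditions. We give a formula for the escape time, explicit up to scalar equations and integrals, and prove that it is the value of the game at every initial state in two settings. In the first, the OA is at least $\sqrt2$ times as fast as the DDR, and it does not matter whether the DDR may ram the OA. In the second, ramming is penalized, $r_d>\sqrt2\,b$, and the speed ratio is arbitrary. The formula corrects the earlier solution: on the Universal Surface the OA should run away from a wheel rather than from the robot's center, and the earlier escape time can be too large by an unbounded factor. We also obtain exact conditions for the appearance of the Universal, vertical Dispersal and Focal Surfaces.

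## 1. Introduction

A robot that escorts or watches an agent must keep it within the range of a sensor. We study this task for a Differential Drive Robot (DDR) with a circular detection region and an Omnidirectional Agent (OA) in a plane without obstacles. The OA minimizes the time it needs to leave the region, and the DDR maximizes it. The DDR's difficulty is that wheel speed spent on turning is unavailable for driving.

Saavedra and Ruiz [1] analyzed the case of a faster OA with Isaacs' method [3]. They integrated the motion equations backward and found Transition (TS), Dispersal (DS), Universal (US) and Focal (FS) Surfaces. This procedure produces candidates. It does not show that the trajectories cover the playing space without crossing, or that a player cannot profit by deviating. Moreover, [1] does not determine where the US ends, and it describes through examples the parameters for which the US and the FS occur.

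We construct an escape time for all parameters and prove, under the hypotheses of Theorem 1, that both players can enforce it to any accuracy by state feedback. The result differs from [1], because the radial flight prescribed there on the US is not optimal. An OA that runs directly away from one wheel makes the DDR spend part of its speed on turning, and escapes sooner.

### 1.1. Previous work

Lewin and Breakwell [4] studied the escape time from a disc carried by a car-like pursuer. For a DDR, tracking a slower OA at a constant or bounded distance is treated in [5, 6], where the trade-off between driving and turning leads to conditions on the pursuer's speed. The present game was introduced for a slower OA in [2]. As reported in [1], that solution has a barrier and a state-constrained arc, but no US.

Ruiz studied a DDR with a conic sensor, first with a body that the OA may not enter [7], and then as a point facing an OA that is not faster [8]. The latter paper verifies its solution with sampled strategies. It contains singular arcs on which the OA aims at a wheel while the DDR mixes rotation and translation, and the quantity $\nu\sqrt{1+y^{-2}}$ of our Section 4.4 appears in its discussion of an offset camera. Values have also been verified for a Reeds–Shepp pursuer with a cone [9] and for two holonomic pursuers with discs [10]. These results concern other sensors or other vehicles.

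The closest work is [1]. The primary solution, the TS and its tributaries come from [1, 2]. The existence of the US and the FS, and the conditions that generate their tributaries, were found in [1]. The FS is analogous to the focal line of the Lady in the Lake game [11]. Our verification follows the step-by-step approach of Krasovskii and Subbotin [12].

### 1.2. Main contributions

1. We determine the value at every initial state when the speed ratio is at least $\sqrt2$. We do so for every speed ratio when ramming is penalized and $r_d>\sqrt2\,b$.
2. We show that the constant $\sqrt2$ is sharp when ramming is allowed. For a faster OA, the formula can then fail only near the robot's front and rear.
3. We correct the motion on the US, and with it the escape time in the whole region that feeds the US.
4. We find the end of the US in closed form and give exact conditions for the US, the vertical DS and the FS to appear. The US also occurs for some slower evaders.

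## 2. Problem definition

The DDR is a disc of radius $b$ whose wheels have speed at most $V_r^{\max}$. The OA is a point with speed at most $V_a^{\max}$. We measure length in units of $b$ and time in units of $b/V_r^{\max}$. Two parameters remain:
$$\nu=\rho_v=V_a^{\max}/V_r^{\max}>0,\qquad R=1/\rho_d=r_d/b>1 .$$

Let $z=(x,y)=(r\sin\phi,r\cos\phi)$ be the OA's position in the *reduced space*, the frame in which the DDR has heading $e=(0,1)$ and wheels at $(\pm1,0)$. Then
$$\dot x=\omega y+v_x,\qquad \dot y=-\omega x-u+v_y,\qquad |u|+|\omega|\le1,\quad |v|\le\nu,$$
where $u,\omega$ are the DDR's linear and angular speeds and $v$ is the OA's velocity. In polar form,
$$\dot r=v_r-u\cos\phi,\qquad \dot\phi=\omega+(v_\phi+u\sin\phi)/r. \tag{1}$$

The game starts with $1<r<R$ and stops at the first time $t_f$ at which $r\in\{1,R\}$. The payoff is $t_f$ if $r(t_f)=R$, and $+\infty$ if the game never stops. The playing space of [1] is the same annulus, but the outcome of a contact, $r(t_f)=1$, is not specified there. We consider two rules.

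* **Rule C (contact is capture).** Every contact has payoff $+\infty$. The OA must avoid the body even when the DDR drives at it.
* **Rule N (no ramming).** A contact has payoff $+\infty$ if $u=0$ on some time interval ending at $t_f$. Otherwise it counts as an escape and has payoff $t_f$.

A *strategy* consists of a sampling period and a map from time and state to controls. The control chosen at a sampling instant is held until the next one, and the OA holds its velocity relative to the ground. The opponent may use any measurable control.

The game has *value* $V\in[0,\infty]$ at $z$ if the DDR can guarantee a payoff of at least $K$ for every $K<V$, and the OA can guarantee at most $K$ for every $K>V$. These guarantees hold against every control, so knowing the other player's current control cannot improve on $V$.

The game is symmetric in both axes. We therefore work in
$$Q=\{1\le r\le R,\ 0\le\phi\le\pi/2\}$$
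and extend functions and strategies by reflection. Square brackets, as in $T[r,\phi]$, indicate polar arguments.

## 3. Overview of the solution

Trajectories are labeled by a number $\ell\ge0$. Put
$$q=\sqrt{1+\ell^2},\qquad m=\ell/q,\qquad n_\ell=(1,\ell)/q .$$
The unit vector $n_\ell$ points from the wheel $(-1,0)$ to $\ell e$. Every $z\in Q$ can be written as
$$z=\ell_0e+d\,n_{\ell_0},\qquad \ell_0=\frac{y}{1+x},\qquad d=x\sqrt{1+\ell_0^2}.$$
Define the following functions of $(z,\ell)$:
$$h=\sqrt{r^2-m^2},\qquad \theta=\phi+\arcsin\frac mr-\arccos m,\qquad D=h+\nu\theta-\ell m. \tag{2}$$
With $\nu_0=R/\sqrt{1+R^2}$, let
$$L=\begin{cases}R/\nu,&\nu\ge1,\\ R,&\nu_0<\nu<1,\\ \nu/\sqrt{1-\nu^2},&\nu\le\nu_0.\end{cases}$$
For $0\le \ell\le L$ put
$$c(\ell)=\sqrt{R^2-m^2}-\ell m,\qquad g(\ell)=\min\{R-\nu\ell,\ c(\ell)\}\ge0 .$$
We have $m<\nu$ for $\ell<L$. If $\nu>\nu_0$, this also holds at $L$, and $g(L)=0$. Finally, integrating with respect to the label, let
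$$W(\ell)=-\int_0^\ell\frac{m+g'}{\nu-m},\qquad U(\ell)=W(L)+\int_\ell^L\frac{m}{\nu-m}, \tag{3}$$
where $U$ is used only for $\nu>\nu_0$. For $\nu\ge1$ it turns out that $g=R-\nu\ell$ and $W(\ell)=\ell$.

We first define a function $T^0$ on three regions that partition $Q$.

**I. Primary solution:** $d+\nu\ell_0\ge R$. Here
$$T^0=\tau:=\max\{t\ge0:\ |z-te|+\nu t\le R\}.$$

**II. Tributaries of the TS** (and of the detection circle, if $\nu<1$): the points outside I with $\ell_0<L$ and $D(z,L)>g(L)$. The label $\ell(z)$ is the root of $D=g$ in $[\ell_0,L)$, and $T^0=\theta+W(\ell)$ at this label.

**III. The remaining points.** If $\nu\le\nu_0$, then $T^0=+\infty$. Otherwise these are the tributaries of the US. The label $\ell(z)$ is the largest root of $D=0$ in $[\ell_0,L]$, and $T^0=\theta+U(\ell)$ at this label.

If the label of $(1,0)$ satisfies $\nu m>1$, a fourth region is cut out of II and III. There is then a unique $x_f\in(1,R)$ such that the label of $(x_f,0)$ satisfies $\nu m=x_f^2$. For $1\le r\le\xi\le x_f$ put $m=\xi^2/\nu$, $h_\xi=\sqrt{\xi^2-m^2}$ and
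$$\Phi(r,\xi)=\frac\pi2+\arcsin\frac m\xi-\arcsin\frac mr+\frac{h_\xi-h}{\nu}.$$

**IV. Tributaries of the FS:** $r\le x_f$ and $\phi\ge\Phi(r,x_f)$. Here $\xi\in[r,x_f]$ solves $\Phi(r,\xi)=\phi$, and
$$T=T^0(x_f,0)+\arcsin\frac{x_f}\nu-\arcsin\frac\xi\nu+\frac{h_\xi-h}{\nu}. \tag{4}$$

Outside IV we set $T=T^0$. Section 4 shows that all these roots are well defined.

**Theorem 1.** *Let $\nu>0$, $R>1$ and $1<|z|<R$.*

*(a) If $\nu\ge\sqrt2$, the value at $z$ is $T(z)$ under both rules.*

*(b) If $\nu<\sqrt2<R$, the value at $z$ is $T(z)$ under Rule N.*

*(c) If $\nu<\sqrt2$, let $\phi_1=\arcsin(1-\nu^2/2)$. Under Rule C the DDR can guarantee every $K<T(z)$, and the value is $T(z)$ whenever $T(z)<T[1,\phi_1]$. For $\nu>1$, this condition holds at every initial state in $Q$ with $r\ge2$ or $\phi\ge\pi/6$.*

*(d) If $1<\nu<\sqrt2<R$, then under Rule C the DDR can guarantee more than $T(z)$ for all $z$ close enough to $(0,1)$. Hence the constant $\sqrt2$ in (a) cannot be lowered.*

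The associated motions are simple. In I the DDR drives straight and the OA runs away from the point $\tau e$. In II–IV the DDR rotates in place toward the OA, whose heading is $\phi+\arcsin(m/r)$. The strategies in the proof modify these laws near the boundary of $Q$.

## 4. Motion strategies

### 4.1. Optimal controls

Let $S$ be a function with $P=-S_r\ge0$ and $M=-S_\phi\ge0$, and let $p=-\nabla S$. Then
$$|p|=\sqrt{P^2+M^2/r^2},\qquad p_y=P\cos\phi-\frac Mr\sin\phi\ge-M .$$
By (1), $-\dot S=p\cdot v+\omega M-up_y$. The OA maximizes this rate, and the DDR minimizes it, with
$$v=\nu\frac p{|p|},\qquad (u,\omega)=\begin{cases}(1,0),&p_y>M,\\(0,-1),&p_y\le M.\end{cases} \tag{5}$$
The resulting rate is
$$G(z;P,M)=\nu|p|-\max\{M,p_y\},$$
and Isaacs' equation reads $G=1$.

### 4.2. Terminal conditions and primary solution

Suppose that $\nu\ne1$ or $r<R$. The function $F(t)=|z-te|+\nu t$ is convex, satisfies $F(0)\le R$, and does not equal $R$ on any interval. Hence $F<R$ on $(0,\tau)$. Since $F(\ell_0)=d+\nu\ell_0$, we have $\tau\le\ell_0$ in I, with equality when $d+\nu\ell_0=R$.

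For $r<R$, the time $\tau$ is the unique positive root of $F=R$. For $\nu\neq1$,
$$\tau=\frac{\nu R-y-\sqrt{(R-\nu y)^2+(\nu^2-1)x^2}}{\nu^2-1}.$$
In both cases $\tau$ is continuous in $(z,\nu,R)$.

Now let $\nu\ne1$. On the *usable part* $\{r=R,\ \cos\phi\le\nu\}$ the function $F$ is increasing. This arc therefore lies in I, and $T=0$ on it. Define
$$z_*=(0,L)\ \text{ if }\nu>1,\qquad z_*=R\big(\sqrt{1-\nu^2},\nu\big)\ \text{ if }\nu<1 .$$
In $\mathrm I\setminus\{z_*\}$ the unit vector $n=(z-\tau e)/|z-\tau e|$ is defined and $F'(\tau)=\nu-n_y>0$. Implicit differentiation gives
$$p=-\nabla\tau=\frac{n}{\nu-n_y}. \tag{6}$$
Here $M=|p|\tau n_x$ and $p_y=|p|n_y$. The inequality $\tau\le\ell_0$ says that $\tau x\le y-\tau$. Thus $0\le M\le p_y$ and $G=1$. Also $P>0$, because $z\cdot n=|z-\tau e|+\tau n_y>0$.

### 4.3. Transition surface

The TS is the curve $d+\nu\ell_0=R$. From $|\ell e+tn_\ell|^2=(t+\ell m)^2+m^2$ we get $d\le c(\ell_0)$ in $Q$, with equality exactly when $r=R$.

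**Lemma 1.** *There is $\ell_1\in(0,L]$ such that $g=R-\nu\ell$ on $[0,\ell_1]$ and $g=c$ on $(\ell_1,L]$. We have $\ell_1=L$ exactly when $\nu\ge1$, and every point of the TS has $\ell_0\le\ell_1$. Moreover $m+g'<0$, so $W$ is increasing, and $W(\ell)=\ell$ on $[0,\ell_1]$. If $\nu\le\nu_0$, then $W(\ell)\to\infty$ as $\ell\uparrow L$.*

*Proof.* We have
$$|\ell e+(R-\nu\ell)n_\ell|^2-R^2=\ell\,\big[\ell(1-\nu^2)-2(\nu-m)(R-\nu\ell)\big].$$
For $\nu\ge1$ the bracket is nonpositive on $[0,L]$. For $\nu<1$, consider it on $[0,R]$. It is negative at $0$, increasing while $m\le\nu$, and positive when $m\ge\nu$. At $\ell=R$ it equals $R(1-\nu)(1-\nu+2m)>0$. So it changes sign once, at some $\ell_1<L$. This proves the claims about $\ell_1$.

On the first branch of $g$ we have $m+g'=m-\nu$. On the second,
$$m+g'=-q^{-3}\Big(\ell+m/\sqrt{R^2-m^2}\Big)<0 .$$
If $\nu\le\nu_0$, then $\nu-m$ has a simple zero at $L$, so $W$ diverges there. ∎

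#### 4.3.1. Tributary trajectories

Let the OA start at $z$ with heading $s=\phi+\arcsin(m/r)$ and run straight while the DDR uses $(u,\omega)=(0,-1)$. Then $m$ is constant, $\dot h=\nu$ and $\dot s=-1$. After time $\theta$ the heading is $n_\ell$ and the state is $\ell e+Dn_\ell$. This explains the equations $D=g$ and $D=0$.

The function $\theta$ increases with $\ell$, and
$$\theta(z,\ell_0)=0,\qquad D(z,\ell_0)=d .$$
Differentiating (2), with $d\ell/dm=q^3$, gives
$$\partial_m\theta=\frac1h+q,\qquad \partial_\ell D=(\nu-m)\,\partial_\ell\theta-m,\qquad \partial_rD=\frac{r^2-\nu m}{rh}. \tag{7}$$
The next lemma prevents the tributaries from crossing. Part (b) depends on the OA being outside the body.

**Lemma 2.** *Let $z\in Q$.*

*(a) $\partial_\ell(D-g)>0$ on $[0,L]$, with one-sided derivatives at $\ell_1$.*

*(b) If $\ell>\ell_0$ and $D(z,\ell)=0$, then $\partial_\ell D(z,\ell)<0$.*

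*Proof.* By (7), $\partial_\ell(D-g)=(\nu-m)\partial_\ell\theta-(m+g')$. This is positive by Lemma 1.

For (b), put $k=\nu/m$ and $\eta=h/m$. Since $r\ge1$, we have $\ell\eta\ge1$. The equation $D=0$ reads $k\theta=\ell-\eta$, and $\theta>0$, so $\eta<\ell$. Since $\phi\ge0$,
$$\theta\ge\arctan\ell-\arctan\eta>\sin(\arctan\ell-\arctan\eta)=\frac{\ell-\eta}{\sqrt{(1+\ell^2)(1+\eta^2)}}.$$
Therefore $k<\sqrt{(1+\ell^2)(1+\eta^2)}\le1+(\ell^2+\eta^2)/2$. By (7), $\partial_mD=(k-1)(\ell+1/\eta)-\ell q^2$, so
$$2\eta\,\partial_mD<(\ell^2+\eta^2)(1+\ell\eta)-2\ell\eta(1+\ell^2)=(\ell-\eta)\big[\ell-\eta-\ell\eta(\ell+\eta)\big]<0 .\qquad∎$$

In II we have $D(z,\ell_0)=d\le g(\ell_0)$, so the label exists and is unique. In III, for $\nu>\nu_0$, we have $\ell_0\le L$ and $D(z,\ell_0)\ge0\ge D(z,L)$, so the label exists.

By Lemma 2(b), $D$ has at most one zero beyond $\ell_0$, and it changes sign there from positive to negative. Consequently, wherever the label is defined, for $\ell_0<\ell<L$,
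$$\begin{aligned}\ell<\ell(z)&\iff 0<D(z,\ell)<g(\ell),\\ \ell>\ell(z)&\iff D(z,\ell)\notin[0,g(\ell)].\end{aligned} \tag{8}$$

**Lemma 3.** *The function $T^0$, with values in $[0,\infty]$, is continuous in $(z,\nu,R)$ wherever $\nu\ne1$ or $r<R$. The label is continuous where it is defined, and tends to $\ell_0$ at the TS.*

*Proof.* Both conditions on the right of (8) are open, so the label is continuous. The functions in (3) are continuous in the parameters by dominated convergence. If $\nu>\nu_0$, the label is $L$ where II meets III, and $W(L)=U(L)$.

Let $z$ be on the TS. If $\ell_0<L$, then $D(z,\ell_0)=g(\ell_0)$ by Lemma 1. By Lemma 2(a), nearby points outside I belong to II and their labels tend to $\ell_0$. If $\ell_0=L$, the labels of nearby points are squeezed to $L$. In both cases $T^0\to W(\ell_0)=\ell_0=\tau(z)$.

Finally, let $T^0(z)=\infty$ and fix $\ell<L$. Either $\ell<\ell_0$ or $D(z,\ell)<g(\ell)$. For nearby data, the state therefore lies in III, or in II with a label above $\ell$. In both cases $T^0\ge W(\ell)$, and $W(\ell)$ is arbitrarily large for $\ell$ near $L$. ∎

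To compute the gradient, let $(\gamma,w)=(g,W)$ in II and $(\gamma,w)=(0,U)$ in III. By (3) and (7),
$$\partial_\ell(D-\gamma)=(\nu-m)\,\partial_\ell(\theta+w).$$
At interior points of $Q$ with label different from $\ell_1$ and $L$, Lemma 2 lets us differentiate $D=\gamma$ implicitly. We get $\nabla T^0=\nabla_z\theta-\nabla_zD/(\nu-m)$, that is,
$$P=\frac{h}{r(\nu-m)},\qquad M=\frac m{\nu-m},\qquad |p|=\frac1{\nu-m}. \tag{9}$$
The heading of $p$ is $s=\phi+\arcsin(m/r)$. Since $\theta\ge0$ and $r\ge1$, we have $\arccos m\le s\le\pi-\arccos m$. Hence $p_y\le M$ and $G=1$, with $p_y=M$ when $\theta=0$. On the TS, except at $z_*$, formulas (6) and (9) agree.

### 4.4. Universal surface

Let $y_d$ be the positive root of $y\sqrt{1+y^2}=\nu$:
$$y_d=\sqrt{\tfrac12\Big(\sqrt{1+4\nu^2}-1\Big)}. \tag{10}$$
Note that $y_d>1$ exactly when $\nu>\sqrt2$.

**Lemma 4.** *Let $z=(0,y)\in Q$ lie outside I. If $\nu\le\nu_0$, then $T(z)=\infty$. If $\nu>\nu_0$ and $y\ge y_d$, then $z\in\mathrm{III}$, $\ell(z)=y$, $T^0(z)=U(y)$, and (9) gives $M=P$. If $y<y_d$, then $\ell(z)>y$.*

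*Proof.* Here $\ell_0=y$ and $D(z,y)=0$. At $\ell=y$, (7) gives
$$\partial_mD=\frac{q^3}{y^2}\,(\nu-yq).$$
If $y>y_d$, then $D<0$ just beyond $\ell=y$, and Lemma 2(b) gives $D<0$ for all $\ell>y$. For $y=y_d$, continuity gives $D\le0$ for $\ell>y$, and Lemma 2(b) excludes equality. This proves the first two claims, since $y_d<1$ when $\nu\le\nu_0$.

If $y<y_d$, then $0<D<g$ just beyond $\ell=y$, and (8) applies. ∎

The US is thus the segment $\max\{1,y_d\}\le y\le L$. On it, (5) gives the OA the heading $n_y$ or its mirror image, directly away from a wheel. Against $n_y$, the state stays on the axis when
$$\omega=-\frac{\nu}{y\sqrt{1+y^2}},\qquad u=1-|\omega| .$$
This control is feasible exactly when $y\ge y_d$. The resulting speed is
$$\dot y=\nu\sqrt{1+y^{-2}}-1=-1/U'(y). \tag{11}$$
It exceeds the speed $\nu-1$ of the radial motion in [1].

### 4.5. Focal surface

For $1\le x<R$, the point $(x,0)$ lies outside I. Write $m(x)$ for the value of $m$ at its label, when that label is defined.

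**Lemma 5.** *Either $\nu m(x)\le x^2$ for all such $x$, or $\nu m(1)>1$. In the latter case $x^2-\nu m(x)$ has a unique zero $x_f$, it is positive beyond $x_f$, and $1<x_f<\sqrt\nu$.*

*Proof.* Since $m<1$, only $\nu>1$ needs attention. We have $\ell_0=0$ and $0<D(z,0)=x<g(0)$, so the label is positive.

By Lemma 2, $m(x)$ is locally a continuous selection from at most two smooth implicit functions, given by $D=g$ and $D=0$. By (7), both have zero derivative where $x^2=\nu m$. So $x^2-\nu m(x)$ has derivative $2x>0$ at each of its zeros. It is positive near $x=R$, where $m\to0$ by Lemma 3. The claims follow. ∎

On the FS, which is the segment $1\le x\le x_f$, the DDR rotates in place and the OA uses $v_y=-x$. Then $\dot x=\sqrt{\nu^2-x^2}$. The cosine of the OA's heading is $-x/\nu$; the corresponding expression in [1] has the speed ratio inverted.

#### 4.5.1. Tributary trajectories

We have $\Phi(r,r)=\pi/2$ and $\Phi>0$. Fix $r$ and regard $\Phi$ and the right side of (4) as functions of $m=\xi^2/\nu$. Using $h_\xi=\sqrt{m(\nu-m)}$, we find
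$$\partial_m\Phi=\frac{\nu-m}{\nu}\Big(\frac1{h_\xi}-\frac1h\Big),\qquad \partial_mT=-\frac m{\nu-m}\,\partial_m\Phi .$$
The first expression is negative for $\xi>r$, so $\xi$ is unique and continuous in IV. Together with $\partial_r\Phi=-(r^2-\nu m)/(\nu rh)$, these identities show that (9) also holds in the interior of IV. The heading satisfies $\pi/2\le s\le\pi$, so again $p_y\le M$ and $G=1$.

It remains to match IV with its surroundings. Let $\ell_f$ be the label of $(x_f,0)$. Along the curve $\phi=\Phi(r,x_f)$,
$$\theta(z,\ell_f)=\theta\big((x_f,0),\ell_f\big)+(h_{x_f}-h)/\nu>0 ,$$
and $D(z,\ell_f)$ is constant. Thus $\ell_0<\ell_f$, and Lemma 2(a) gives
$$d+\nu\ell_0<D(z,\ell_f)+\nu\ell_f\le R .$$
So the curve lies outside I and has label $\ell_f$. On it, (4) agrees with $T^0$, and the two fields (9) agree. The rest of IV lies vertically below this curve. It also avoids I, because $d+\nu\ell_0$ increases with $y$.

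### 4.6. Conditions on the axes and on the two circles

Let $\nu\ne1$. The function $T$ is continuous. The field $p$ given by (6) and (9) is continuous on $\{T<\infty\}\setminus\{z_*\}$ and equals $-\nabla T$ off finitely many smooth curves. Hence $T$ is $C^1$ on this set, up to the boundary of $Q$, and
$$G(z;P,M)=1,\qquad P>0,\qquad 0\le M\le|p|. \tag{12}$$
In particular, $T$ is nonincreasing in $r$ and in $\phi$.

For $\nu>1$ we have $|p|\le1/(\nu-1)$. In this case $(P,M)$ at $z_*$ will mean any limit of the values at nearby points. Such a limit satisfies $G=1$. It also satisfies $M\le P$, because $M\le p_y$ in I, while $\theta\to0$ as $z\to z_*$ from outside I. For $\nu<1$, the point $z_*$ is excluded from the next lemma.

**Lemma 6.** *Let $\nu\ne1$, $T(z)<\infty$ and $\alpha,\beta\in[0,1]$.*

*(a) If $\phi=\pi/2$, then $G(z;P,\beta M)\ge1$.*

*(b) If $\phi=0$, then $G(z;P,\beta M)\le1$.*

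*(c) If $\sin\phi\ge1-\nu^2/2$, then $G(z;\cdot,M')$ is nondecreasing on $[0,\infty)$ for every $M'\ge0$. This holds whether or not $T(z)$ is finite.*

*(d) Suppose that $r=1$, and that $\nu\ge\sqrt2$ or $R>\sqrt2$. If $\beta=1$ or $\phi=0$, then $G(z;\alpha P,\beta M)\le1$.*

*(e) If $r=R$, then $p_y\ge M$.*

*Proof.* (a) At $(R,0)$ we have $M=0$. Elsewhere on this axis $\nu m\le r^2$, by Lemma 5 and the definition of IV. The function
$$\beta\mapsto G=\nu\sqrt{P^2+\beta^2M^2/r^2}-\beta M$$
is convex, with derivative $M(\nu m/r^2-1)\le0$ at $\beta=1$. So it is nonincreasing on $[0,1]$.

(b) Here $p_y=P$, so $G$ is nondecreasing in $\beta$ while $\beta M\le P$. If $M>P$, then $z\notin\mathrm I$, and $r<y_d$ by Lemma 4. For $\beta M>P$ we then have
$$\partial_\beta G\ge M\Big(\frac{\nu}{r\sqrt{1+r^2}}-1\Big)\ge0 .$$

(c) Let $p'$ correspond to $(P',M')$. Monotonicity is clear where $p'_y\le M'$. Where $p'_y>M'$ we have $P'\cos\phi>(M'/r)(1+\sin\phi)$, and hence $P'/|p'|\ge\sqrt{(1+\sin\phi)/2}$. Therefore
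$$\partial_{P'}G=\nu\frac{P'}{|p'|}-\cos\phi\ge\sqrt{1+\sin\phi}\,\Big(\frac\nu{\sqrt2}-\sqrt{1-\sin\phi}\Big)\ge0 .$$

(d) For $\nu\ge\sqrt2$, combine (b), (c) and (12). Now let $\nu<\sqrt2<R$. On $r=1$ we have $\ell_0\le1$ and
$$d+\nu\ell_0=\frac{1-\ell_0^2}{\sqrt{1+\ell_0^2}}+\nu\ell_0\le\sqrt2(1-\ell_0)+\nu\ell_0<R .$$
Thus $z\notin\mathrm I$, and $G(z;\alpha P,M)\le\nu|p|-M=1$. If $\phi=0$, then $M=P$ by Lemma 4, and
$$G(z;\alpha P,\beta P)\le\max\{\alpha,\beta\}\,(\nu|p|-P)\le1 .$$

(e) In I this was shown in Section 4.2. Outside I we have $d=c(\ell_0)=g(\ell_0)$, so the label is $\ell_0$ and $\theta=0$. ∎

### 4.7. Verification

Let $S$ be a function on $Q$ with $S_r,S_\phi\le0$, extended by reflection, and write $G_S=G(z;-S_r,-S_\phi)$. A player *follows* $S$ if it samples its control in (5).

**Lemma 7.** *Let $0<\sigma<1/2$ and let $z_0$ be the initial state. For every small enough sampling period, the following hold until the game stops.*

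*(a) Suppose that $S$ is $C^1$ on $Q$, that $S_\phi=0$ on $\phi=0$, and that $G_S\le1+\sigma$. A DDR following $S$ ensures $S(z(t))\ge S(z_0)-(1+2\sigma)t$.*

*(b) Suppose that $S$ is $C^1$ near the compact set $\{z\in Q:S\le S(z_0)\}$, with $S_\phi=0$ on $\phi=\pi/2$, and that $G_S\ge1-\sigma$ on that set. An OA following $S$ ensures $S(z(t))\le S(z_0)-(1-2\sigma)t$.*

*Proof.* (a) The extension of $S$ is $C^1$ on the closed upper half-annulus. For $z\in Q$ and $z'$ near $z$ we have, uniformly,
$$S(z')\ge S(z)+S_r(z)(r'-r)+S_\phi(z)(\phi'-\phi)-o(|z'-z|).$$
This is Taylor's formula if $\phi'\le\pi/2$. Otherwise, apply Taylor's formula at the reflected angle $\pi-\phi'<\phi'$ and use $S_\phi\le0$.

Let $z$ be a sampled state and $\delta$ the period. By (1) and (5), during that period the linear term decreases at a rate of at most $G_S(z)+O(\delta)$, whatever the OA does. Summing over the periods proves (a).

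(b) Now $S$ is $C^1$ across $\phi=\pi/2$, and reflection in $\phi=0$ gives the reverse Taylor inequality. The linear term decreases at a rate of at least $G_S(z)-O(\delta)$. By induction, the state stays in the sublevel set and the estimate holds. ∎

**Proof of Theorem 1.** Let $z_0\in Q$ be the initial state. In Steps 1–3 we assume $\nu\ne1$.

*Step 1: the DDR's guarantee.* Fix $0<K<T(z_0)$. Choose a $C^1$ function $f$ on $[0,\infty]$ with $0\le f'\le1$ and $f(T(z_0))>K$, which vanishes near $0$ and is constant near $\infty$. For small $\varepsilon$, choose $C^1$ functions as follows.

* $\kappa(\phi)$ is constant on $[0,\varepsilon/2]$, equals $\phi$ for $\phi\ge\varepsilon$, and has $0\le\kappa'\le1$. In particular, $\kappa>0$.
* Under Rule N, $\varrho(r)$ is constant on $[1,1+\varepsilon/2]$, equals $r$ for $r\ge1+\varepsilon$, and has $0\le\varrho'\le1$. Under Rule C, $\varrho(r)=r$.
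* $\zeta(r)$ is nonincreasing, equals $1$ for $r\le R-\varepsilon$, and vanishes at $R$.

Put
$$S=\zeta(r)\,f\big(T[\varrho(r),\kappa(\phi)]\big).$$
This function is $C^1$ on $Q$. Indeed, for $\nu>1$ the shifted point is never $z_*$, and for $\nu<1$ the function $f(T)$ vanishes near $z_*$. Moreover,
$$-S_r=\lambda\alpha P+\mu,\qquad -S_\phi=\lambda\beta M,$$
where $\lambda=\zeta f'$, $\alpha=\varrho'$ and $\beta=\kappa'$ lie in $[0,1]$, and $\mu=-\zeta'f\ge0$. Here $P$ and $M$ are evaluated at the shifted point. They are bounded independently of $\varepsilon$ wherever $f'\ne0$.

If $\mu>0$ and $\varepsilon$ is small, then $\cos\phi>\nu$, because $f(T)$ vanishes near the usable part. At such a point, with $p'$ corresponding to $(P,\beta M)$,
$$G_S\le\lambda(\nu|p'|-p'_y)+\mu(\nu-\cos\phi)\le\lambda(\nu|p'|-p'_y). \tag{13}$$

We claim that $\limsup_{\varepsilon\to0}\max_QG_S\le1$. Points with $\lambda=0$ have $G_S\le0$. Along any other sequence of points with $\varepsilon\to0$, pass to a subsequence on which $z,P,M,\lambda,\alpha,\beta$ converge. In the limit $0<T(z)<\infty$. Also $\beta<1$ only if $\phi=0$, and $\alpha<1$ only if $r=1$ and Rule N applies.

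If $\mu=0$ along the subsequence, the limit of $G_S$ is $\lambda G(z;\alpha P,\beta M)$. This is at most $1$ by (12) and Lemma 6(b),(d). If $\mu>0$ along it, then $r=R$ in the limit, and (13) with Lemma 6(e) gives the bound $\lambda(\nu|p|-p_y)=\lambda\le1$. The claim follows.

For small $\sigma$ and then small $\varepsilon$, Lemma 7(a) keeps $S>0$ up to time $K$. Since $S=0$ on $r=R$, there is no escape before $K$.

Under Rule C, any contact has payoff $+\infty$. Under Rule N we have $S_r=0$ for $r\le1+\varepsilon/2$, so (5) selects $u=0$ there. With a small sampling period, any contact again has payoff $+\infty$. Lemma 6(d) was used only for Rule N, so under Rule C this step holds for all $R>1$.

*Step 2: the OA's guarantee under Rule N.* Let $T(z_0)<K<\infty$. If $\nu<1$, in this step and the next we replace $T$ by the function for a slightly larger detection radius, restricted to $r\le R$. This removes $z_*$ from $Q$. By Lemma 3 it preserves $T(z_0)<K$, and also the strict inequality assumed in (c).

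Choose a $C^1$ function $\kappa$ with $0\le\kappa'\le1$, $\kappa'=1$ on $[0,\pi/2-\varepsilon]$, $\kappa'(\pi/2)=0$ and $\kappa(\pi/2)=\pi/2$. Then $\kappa(0)>0$ and $\phi\le\kappa\le\phi+\varepsilon$. Put
$$S=T[r,\kappa(\phi)].$$
This function is $C^1$ wherever it is finite, and $S(z_0)\le T(z_0)$. Its gradient on $\{S\le K\}$ is bounded independently of $\varepsilon$. By (12), Lemma 6(a) and the compactness argument of Step 1, $G_S\ge1-\sigma$ on this set for small $\varepsilon$.

Since $S\ge0$, Lemma 7(b) shows that the game stops by time $S(z_0)/(1-2\sigma)$. This is less than $K$ for small $\sigma$.

On the compact sublevel set, $-S_r$ has a positive lower bound. With a small sampling period, the OA therefore has $v_r>0$ at all times. Then $\dot r>0$ whenever $u=0$, so no contact has payoff $+\infty$.

*Step 3: the OA's guarantee under Rule C.* Choose $r_1\in(1,|z_0|)$. Add to the function $S$ of Step 2 a nonincreasing $C^1$ function $\chi(r)$ that vanishes for $r\ge r_1$ and has $\chi(1)>T(z_0)$. The set $\{S\le S(z_0)\}$ now avoids the body.

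The added term only increases $-S_r$. If $\nu\ge\sqrt2$, Lemma 6(c) shows that it does not decrease $G_S$.

If $\nu<\sqrt2$ and $T(z_0)<T[1,\phi_1]$, take $r_1-1$ and $\varepsilon$ so small that $T[r_1,\phi_1+\varepsilon]>T(z_0)$. By the monotonicity of $T$, the points of the sublevel set with $r\le r_1$ have $\phi>\phi_1$. So Lemma 6(c) applies again.

In both cases Lemma 7(b) gives escape before time $K$, without contact.

*Step 4: equal speeds.* For $\nu=1$, the DDR uses its strategy for a speed ratio slightly above $1$, and the OA uses its strategy for a ratio slightly below $1$. Region IV lies in $r<\sqrt\nu$, so it does not contain $z_0$ for ratios near $1$. By Lemma 3 both guarantees tend to $T(z_0)$, and the strict inequality in (c) persists. This proves (a), (b) and the first part of (c).

*Step 5: the states covered by (c).* Let $1<\nu<\sqrt2$, so that $\phi_1<\pi/6$. If $r>1$ and $\phi\ge\pi/6$, then $T[r,\phi]<T[1,\phi_1]$ by (12).

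Suppose that $R>2$. From $M\le|p|$ we get $P\ge M\sqrt{r^2-1}/r$. Hence $T$ is nonincreasing along the curve $d\phi/dr=-\sqrt{r^2-1}/r$ that starts at $[1,\phi_1]$. Since
$$\int_1^2\frac{\sqrt{r^2-1}}r\,dr=\sqrt3-\frac\pi3>\frac\pi6,$$
this curve reaches $\phi=0$ at some $r_2<2$. For $r\ge2$ it follows that $T[r,\phi]<T[r_2,0]\le T[1,\phi_1]$.

*Step 6: sharpness.* Let $1<\nu<\sqrt2<R$. Then $y_d<1<L$, and Lemma 4 gives
$$T(z)=T(e)-\frac{|x|+y-1}{\sqrt2\,\nu-1}+o(|z-e|).$$
Let $|z_0-e|\le t^2$, and let the DDR drive forward for a short time $t$. If there is no contact, the new state is $z_0+t(\bar v-e)$ with $|\bar v|\le\nu$ and $\bar v_y\ge1-O(t)$. Since $\nu/\sqrt2<1$, these constraints imply
$$|\bar v_x|+\bar v_y-1\le\sqrt{\nu^2-1}+o(1).$$
The DDR then uses Step 1. With $f$ uniformly close to the identity on the range of $T$, one strategy serves all states. It thus guarantees
$$T(z_0)+t\Big(1-\frac{\sqrt{\nu^2-1}}{\sqrt2\,\nu-1}\Big)-o(t).$$
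The coefficient of $t$ is positive, because $(\sqrt2\nu-1)^2-(\nu^2-1)=(\nu-\sqrt2)^2>0$. This proves (d). ∎

## 5. Characterization of the solution based on $\rho_v$ and $\rho_d$

Recall that $\nu=\rho_v$ and $R=1/\rho_d$. For $\nu>1$ define
$$R_F(\nu)=2\nu\arcsin\frac1\nu+2\sqrt{1-\frac1{\nu^2}}.$$
Let $\nu_*=1/\cos s_*\approx1.0507$, where $s_*$ is the root in $(0,\pi/2)$ of
$$\cot s-\sin2s+2s=\pi .$$

**Theorem 2.** *The function $T$, which is the value under the hypotheses of Theorem 1(a) or (b), has the following structure.*

*(a) It is finite everywhere if and only if $\nu>\nu_0=1/\sqrt{1+\rho_d^2}$. Otherwise it is infinite exactly on III.*

*(b) For $\nu>\nu_0$, the US is the segment $\max\{1,y_d\}\le y\le L$. It has positive length if and only if $\nu_0<\nu\le1$, or $\nu>1$ and $R>\nu\max\{1,y_d\}$.*

*(c) The vertical DS is the segment $1\le y<\min\{y_d,L\}$. It appears if and only if $\sqrt2<\nu<R$.*

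*(d) The FS appears if and only if $\nu>\nu_*$ and $R>R_F(\nu)$.*

*Proof.* Parts (a) and (b) follow from Lemma 4.

On the segment in (c), Lemma 4 gives $\ell(z)>y$. Hence $\nu m>\nu y/\sqrt{1+y^2}>y^2$. The tributary has $\dot\phi=\nu m/y^2-1>0$, so it and its mirror image leave the axis on opposite sides with equal cost. The segment is nonempty exactly when $y_d>1$ and $L>1$.

For (d), the FS requires $\nu>1$. By Lemma 5, it appears exactly when the label of $(1,0)$ exceeds $\ell_*=1/\sqrt{\nu^2-1}$, the label with $m=1/\nu$. By (8), this is equivalent to
$$0<D\big((1,0),\ell_*\big)<R-\nu\ell_*,$$
an inequality that already forces $\ell_*<L$. At $(1,0)$ we have $h=1/q$ and $\theta=2\arcsin m$, so $D((1,0),\ell_*)=R_F(\nu)-\nu\ell_*$. The condition becomes
$$\nu\ell_*<R_F(\nu)<R .$$
With $\nu=1/\cos s$, the left inequality reads $\cot s-\sin2s+2s<\pi$. Its left side has derivative $4\sin^2s-\sin^{-2}s$. It therefore decreases from $+\infty$ on $(0,\pi/4)$ and increases to $\pi$ on $(\pi/4,\pi/2)$. So $s_*$ is unique, and the inequality holds exactly for $s>s_*$. ∎

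## 6. Examples

The numbers below are evaluations of the preceding formulas. For $\nu>1$, the escape time on the US is elementary. With $a=\sqrt{\nu^2-1}$,
$$T(0,y)=L+J(L)-J(y),$$
$$J(t)=\frac{t+\nu\sqrt{1+t^2}}{a^2}-\frac{\nu}{a^3}\Big(\arctan\big(a\sqrt{1+t^2}\big)+\arctan\frac{at}\nu\Big).$$
The motion in [1] takes time $L+(L-y)/(\nu-1)$. By (11), this is strictly larger for every $y<L$ on the US, and every tributary that ends at such a point inherits the difference.

The main example of [1] has $\nu=2$ and $R=7$. The US extends from $y_d\approx1.250$ to $L=3.5$. Since $R_F(2)\approx3.83$, there is an FS, and it ends at $x_f\approx1.34$. From $(0,1.5)$ the value is approximately $5.203$ under either rule, whereas the motion in [1] takes $5.5$.

The discrepancy has no uniform bound. Fix $2\le y<R$ and let $\nu\downarrow1$. By Theorem 1(b),(c), the value at $(0,y)$ is $T$ under both rules. It tends to the finite number
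$$R+\int_y^Rt\Big(t+\sqrt{1+t^2}\Big)\,dt,$$
while the time in [1] tends to infinity.

For $\nu=1.5$ we have $R_F\approx3.68$. This explains why [1] observes an FS at $R=10$ but not at $R=3$. At $R=6$, where [1] reports no US, Theorem 2 gives one from $y\approx1.04$ to $y=4$.

## 7. Conclusions and future work

We determined the value of the surveillance game at every initial state in two settings: for $\rho_v\ge\sqrt2$ under either contact rule, and for every $\rho_v$ when ramming is penalized and $r_d>\sqrt2\,b$. Both players can approach this value by sampled state feedback. The solution corrects the motion on the Universal Surface and gives exact conditions for the Universal, vertical Dispersal and Focal Surfaces to appear.

Two cases with $\rho_v<\sqrt2$ remain open. The first is Rule C at the states with $T[1,\phi_1]\le T<\infty$, where Theorem 1(d) shows that the threat of a collision can change the value. The second is Rule N with $r_d\le\sqrt2\,b$. We expect that solving them will require arcs on which the OA slides along the body.

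## References

[1] R. Saavedra and U. Ruiz. A surveillance game between a differential drive robot and an omnidirectional agent: the case of a faster evader. arXiv:2409.08414, 2024.

[2] U. Ruiz. A game of surveillance between an omnidirectional agent and a differential drive robot. *International Journal of Control*, 95(6):1694–1706, 2022.

[3] R. Isaacs. *Differential Games*. Wiley, 1965.

[4] J. Lewin and J. V. Breakwell. The surveillance-evasion game of degree. *Journal of Optimization Theory and Applications*, 16, 1975.

[5] R. Murrieta-Cid, U. Ruiz, J. L. Marroquin, J.-P. Laumond and S. Hutchinson. Tracking an omnidirectional evader with a differential drive robot. *Autonomous Robots*, 31, 2011.

[6] U. Ruiz, J. L. Marroquin and R. Murrieta-Cid. Tracking an omnidirectional evader with a differential drive robot at a bounded variable distance. *International Journal of Applied Mathematics and Computer Science*, 24(2):371–385, 2014.

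[7] U. Ruiz. Time-optimal escape of an omnidirectional agent from the field of view of a differential drive robot. *International Journal of Control, Automation and Systems*, 2023.

[8] U. Ruiz. Minimum-time escape from the conic field of view of a differential-drive pursuer. arXiv:2612.40310.

[9] U. Ruiz. Minimum-time escape from the conic field of view of a Reeds–Shepp pursuer: the faster evader. arXiv:2610.38125, 2026.

[10] J. Rubio and U. Ruiz. Escaping two moving sensing disks: explicit characteristics and the complete value of a two-pursuer detection game. arXiv:2611.35754, 2026.

[11] A. Von Moll and M. Pachter. Complete solution of the Lady in the Lake scenario. arXiv:2401.14994, 2024.

[12] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.
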